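# Dimension-free estimates of the stability radius of a multicriteria Boolean problem with Hölder norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding the Pareto set $P$ of $m$ linear criteria on a set of Boolean $n$-vectors, with the norm $l_p$ in the solution space and $l_q$ in the criteria space. We tighten both bounds of Emelichev, Kuzmin and Mychkov on its stability radius. The new bounds differ by a factor of at most $\min\{m,n,|P|\}^{1/p}$, in place of $n^{1/p}m^{1/q}$. When $m,p,q$ are fixed and the feasible solutions are listed explicitly, they can be computed to any fixed relative accuracy in polynomial time. In this model, for $m\ge2$ and $p<\infty$, approximating the radius within a factor below $\frac34m^{1/p}$ is NP-hard. If moreover $q\le p$ or $p=1$, the worst-case error of the new lower bound is exactly the approximation threshold, unless P = NP. For $p=1$ this threshold equals $m$.

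**Mathematics subject classification:** 90C09, 90C27, 90C29, 90C31, 68Q17.

**Keywords and phrases:** Boolean programming, multicriteria optimization, stability radius, Pareto set, Hölder norm, hardness of approximation.

## 1 Introduction

The stability radius measures how far the coefficients of a multicriteria problem can move before a new efficient solution appears. For linear Boolean problems, closed formulas are known for the Chebyshev norm [1] and for a one-element Pareto set [2]. For arbitrary Hölder norms, Emelichev, Kuzmin and Mychkov [3] obtained a lower and an upper bound whose ratio is at most $n^{1/p}m^{1/q}$. Later work treats other optimality principles [4, 5], and random scalar problems with a unique optimum [6]. The related inverse problem of making a given solution efficient was studied by integer programming methods in [7]. We know of no published estimate for the setting of [3] whose error is independent of $n$ for all $p$ and $q$.

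We give such an estimate (Theorem 1). For a fixed number of criteria and an explicit list of solutions it is efficiently computable (Theorem 2). In the same model it is the best possible, unless P = NP: exactly when $q\le p$ or $p=1$, and up to a factor $4/3$ otherwise (Theorem 3).

Several ideas come from earlier work. The perturbation in the first step of Theorem 1 follows [3]. The lower bound is a relaxation by local distributions, in the manner of Kumar, Manokaran, Tulsiani and Vishnoi [8]. That paper, like Raghavendra's [9], turns gaps of relaxations into reductions from Unique Games. Our reduction starts from Label Cover instead, and uses long codes and the decoding by disjoint sets of [10, 11].

## 2 Problem statement and basic definitions

Let $N_k=\{1,\dots,k\}$, let $X\subseteq\{0,1\}^n$ with $|X|\ge2$, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$. The problem $Z^m(C)$ is
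$$Cx\to\min_{x\in X}.$$
A solution $x'$ *dominates* $x$ if $Cx'\le Cx$ and $Cx'\ne Cx$. The undominated (efficient) solutions form the Pareto set $P=P^m(C)$. The problem is *non-trivial* if $P\ne X$. For $x\in X\setminus P$, let $P(x)$ be the non-empty set of efficient solutions dominating $x$.

For $p,q\in[1,\infty]$ put $1/p+1/p'=1$, with $1/\infty=0$, and
$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q .$$
The *stability radius* $\rho^m(p,q)$ is the supremum of the numbers $\varepsilon\ge0$ such that $P^m(C+C')\subseteq P$ whenever $\|C'\|_{pq}<\varepsilon$. The main theorem of [3] states that, for a non-trivial problem,
$$\varphi^m(p)\le\rho^m(p,q)\le\psi^m(p,q),\tag{1}$$
where
$$\varphi^m(p)=\min_{x\in X\setminus P}\ \max_{x'\in P(x)}\ \min_{i\in N_m}\frac{C_i(x-x')}{\|x-x'\|_{p'}},\qquad
\psi^m(p,q)=\min\Big\{\min_i\|C_i\|_p,\ n^{1/p}m^{1/q}\varphi^m(\infty)\Big\}.$$

Absolute values of vectors and matrices are taken entrywise. We write $\mathbf 1$ for an all-ones vector, $\mathbf e_j$ for unit vectors and $\mathsf E$ for expectation. For a number $\eta$, the matrix $U+\eta$ is obtained by adding $\eta$ to every entry of $U$.

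A *system* is a finite non-empty set $S$ of pairs $(d,a)$ of non-zero vectors $d\in\{0,1\}^n$, $a\in\mathbf R^m_+$, in which distinct vectors $a$ are incomparable in the componentwise order. Each $x\in X\setminus P$ gives the system
$$S_x=\{(|x-x'|,\ C(x-x')):\ x'\in P(x)\}.$$

A matrix $U\in\mathbf R_+^{m\times n}$ *blocks* $(d,a)$ if $U_id\ge a_i$ for some $i$. It is a *cover* of $S$ if it blocks every pair of $S$. Let $\rho(S)$ be the least norm $\|U\|_{pq}$ of a cover. Let $\theta(S)$ be the least norm of a cover of the form $U=tz$, with a column $t\in\mathbf R^m_+$ and a row $z\in\mathbf R^n_+$. Note that $\|tz\|_{pq}=\|t\|_q\|z\|_p$.

A *fractional cover of size* $t\in\mathbf R^m_+$ is a collection of finitely supported probability distributions $\mu_1,\dots,\mu_n$ on $\mathbf R^m_+$ with the following two properties.

**(F1)** A random matrix $\xi=(\xi_{ij})$ whose $j$-th column has distribution $\mu_j$, $j\in N_n$, satisfies $\xi_{ij}\le t_i$ and, if $p<\infty$, also $\mathsf E\|\xi_i\|_p^p\le t_i^p$, for all $i,j$.

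**(F2)** For each $(d,a)\in S$ there is a joint distribution of such a matrix $\xi$ and an index $\iota\in N_m$ for which every $i$ with $\Pr(\iota=i)>0$ satisfies
$$\mathsf E[\xi_id\mid\iota=i]\ge a_i\qquad\text{and}\qquad t_i\|d\|_{p'}\ge a_i .$$

Both properties survive an increase of $t$. Let $\lambda(S)$ be the infimum of $\|t\|_q$ over all fractional covers.

In statements about computation, $p$ and $q$ are fixed and are rational or infinite. The input is a rational matrix $C$ and the list of elements of $X$; in this model the bounds (1) can be evaluated in polynomial time. To *approximate* a number $\rho$ *within a factor* $\gamma\ge1$ is to output a number in $[\rho,\gamma\rho]$.

## 3 Estimates of the stability radius

For a non-trivial problem put
$$\lambda^m(p,q)=\min_{x\in X\setminus P}\lambda(S_x),\qquad\theta^m(p,q)=\min_{x\in X\setminus P}\theta(S_x).$$

**Theorem 1.** *For all $m\in\mathbf N$, all $p,q\in[1,\infty]$ and every non-trivial problem $Z^m(C)$,*
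$$\varphi^m(p)\le\lambda^m(p,q)\le\rho^m(p,q)\le\theta^m(p,q)\le\psi^m(p,q)$$
*and*
$$\theta^m(p,q)\le\min\{m,n,|P|\}^{1/p}\,\lambda^m(p,q).$$

*Proof.* We first check that
$$\rho^m(p,q)=\min_{x\in X\setminus P}\rho(S_x).\tag{2}$$
If $\|C'\|_{pq}$ is less than the right-hand side, then $|C'|$ covers no $S_x$. So for each $x\in X\setminus P$ some $x'$ satisfies $|C'_i|\,|x-x'|<C_i(x-x')$ for all $i$. This $x'$ dominates $x$ in the perturbed problem, and hence $P^m(C+C')\subseteq P$.

Conversely, let $U$ cover $S_x$, let $\delta>0$, and put $c'_{ij}=(1-2x_j)(u_{ij}+\delta)$. Every $x'\in P$ has an index $i$ with $U_i|x-x'|\ge C_i(x-x')$. Indeed, if $x'\in P(x)$ this is the covering property, and otherwise $C_i(x-x')<0$ for some $i$. For this index,
$$(C_i+C_i')(x-x')=C_i(x-x')-U_i|x-x'|-\delta\|x-x'\|_1<0 .$$
Since $X$ is finite, some $x^*\in P^m(C+C')$ satisfies $(C+C')x^*\le(C+C')x$. The last display shows that $x^*\notin P$. Letting $\delta\to0$ proves (2).

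A cover $U$, regarded as a constant random matrix, is a fractional cover of size $(\|U_i\|_p)_{i\in N_m}$. Here $\iota$ is a blocking row, and the second condition of (F2) is Hölder's inequality. Thus $\lambda(S)\le\rho(S)\le\theta(S)$. The same condition gives $\|t\|_q\ge\min_ia_i/\|d\|_{p'}$ for every fractional cover and every pair. Hence $\varphi^m(p)\le\lambda^m(p,q)$.

The matrix $\mathbf e_k|C_k|$ covers every $S_x$. The matrix with all entries $\varphi^m(\infty)$ covers $S_x$ for the solution $x$ that attains $\varphi^m(\infty)$. Both have the form $tz$, so $\theta^m(p,q)\le\psi^m(p,q)$.

It remains to round a fractional cover of $S=S_x$ of size $t$. Increasing $t$ by an arbitrarily small amount, we may assume that all $t_i>0$. We give three rows $z$ for which $tz$ is a cover.

First take $z=\mathbf 1$, so that $\|z\|_p=n^{1/p}$. Since $zd\ge\|d\|_{p'}$, (F2) shows that $tz$ is a cover. This settles the case $p=\infty$, so let $p<\infty$.

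Next let $z$ be the componentwise maximum of the vectors $d/\|d\|_p$ over the pairs of $S$. Again $zd\ge\|d\|_1/\|d\|_p=\|d\|_{p'}$, and $\|z\|_p^p\le|S|\le|P|$.

Finally put $z_j=\mathsf E\max_i(\xi_{ij}/t_i)$, which depends only on $\mu_j$ and $t$. By Jensen's inequality and (F1),
$$\|z\|_p^p\le\sum_{j}\sum_{i}\frac{\mathsf E\,\xi_{ij}^p}{t_i^p}\le m .$$
For each pair $(d,a)$, (F2) gives
$$zd\ \ge\ \mathsf E\,\frac{\xi_\iota d}{t_\iota}\ \ge\ \mathsf E\,\frac{a_\iota}{t_\iota}\ \ge\ \min_i\frac{a_i}{t_i},$$
so $tz$ blocks it. The best of the three choices gives the last inequality of the theorem. $\square$

Each bound in (1) can miss the radius by the factor $n^{1/p}$ even for $m=1$, where the new bounds coincide. Take $C=(-1,\dots,-1)$. For $X=\{0,\mathbf e_1,\dots,\mathbf e_n\}$ the radius is $n^{1/p}$, while $\varphi^1(p)=1$. For $X=\{0,\mathbf e_1\}$ the radius is $1$, while $\psi^1(p,q)=n^{1/p}$.

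**Theorem 2.** *For fixed $m,p,q$ and $\varepsilon>0$, the numbers $\lambda^m(p,q)$ and $\theta^m(p,q)$ can be approximated within the factor $1+\varepsilon$ in polynomial time.*

*Proof.* It suffices to treat one system $S$, to assume $\varepsilon<1$ rational, and to achieve the factor $1+O(\varepsilon)$. Put $\phi=\max_{(d,a)\in S}\min_ia_i$. The matrix with all entries $\phi$ is a cover, so with (F2) we get $\phi/n\le\lambda(S)\le\theta(S)\le mn\phi$. We may assume $\phi>0$.

Enumerate the polynomially many vectors $t$ whose components are positive multiples of $\varepsilon\phi/(mn)$ not exceeding $3mn\phi$. One of them is the size of a fractional cover and has $\|t\|_q\le(1+2\varepsilon)\lambda(S)$. Put $k=\lceil n/\varepsilon\rceil$ and round every $\xi_{ij}$ up to a multiple of $t_i/k$. By Minkowski's inequality this gives a fractional cover of size $(1+\varepsilon)t$, supported on $(k+1)^m$ known columns $u$.

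For a given $t$, the existence of such a fractional cover is a linear feasibility problem of polynomial size. Its unknowns are the probabilities $\mu_j(u)$ and, for each pair $(d,a)$, the probabilities
$$\Pr(\iota=i),\qquad\Pr(\iota=i\text{ and the $j$-th column is }u).$$
Consistent values of these unknowns extend to a joint distribution, by making the columns independent given $\iota$. We output the least value of $(1+\varepsilon)\|t\|_q$ for which the problem is feasible. Rational approximation of the coefficients costs one more factor $1+\varepsilon$.

For $\theta(S)$, normalize a cover $tz$ by $\|t\|_q=1$ and round $t$ up to positive multiples of $\varepsilon/m$. This leaves a constant number of vectors $t$. For each of them, the best $z\ge0$ minimizes $\|z\|_p$ under the linear constraints $zd\ge\min_ia_i/t_i$, $(d,a)\in S$. This convex program can be solved to the required accuracy in polynomial time. $\square$

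## 4 Optimality of the estimates

Throughout this section $m\ge2$ and $p<\infty$. The worst-case error of the new lower bound is
$$\Gamma^m(p,q)=\sup\frac{\rho^m(p,q)}{\lambda^m(p,q)},$$
where the supremum is over all non-trivial $m$-criteria problems with $\lambda^m(p,q)>0$. We also put
$$\gamma^m(p)=\sup_{1/2\le\alpha\le1,\ \beta\ge0}\ \frac{\beta+1-\frac1{4\alpha}}{\big(\frac\alpha m(\beta+1)^p+(1-\frac\alpha m)\beta^p\big)^{1/p}} .\tag{3}$$
Taking $(\alpha,\beta)=(1,0)$ and $(\alpha,\beta)=(\frac12,0)$ gives the first two of the inequalities
$$\gamma^m(p)\ge\tfrac34m^{1/p},\qquad\gamma^m(1)\ge m,\qquad\gamma^m(p)>1.\tag{4}$$
For the third, take $\alpha=1$ and let $\beta\to\infty$. The numerator in (3) is $\beta+3/4$, and the denominator is $\beta+1/m+O(1/\beta)$.

**Theorem 3.** *Fix $m\ge2$, $p\in[1,\infty)$ and $q\in[1,\infty]$. Then*
$$\gamma^m(p)\le\Gamma^m(p,q)\le m^{1/p}.$$
*Moreover, in the computational model of Section 2:*

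*(a) the radius $\rho^m(p,q)$ can be approximated in polynomial time within any factor greater than $\Gamma^m(p,q)$;*

*(b) approximating it within any factor less than $\gamma^m(p)$ is NP-hard;*

*(c) if $q\le p$ or $p=1$, approximating it within any factor less than $\Gamma^m(p,q)$ is NP-hard.*

The proof needs four lemmas. The first turns a system into a Boolean problem.

**Lemma 1.** *For every system $S$ and every $\delta>0$ there is a non-trivial $m$-criteria problem with*
$$\rho(S)-\delta\le\rho^m(p,q)\le\rho(S),\qquad\lambda^m(p,q)\le\lambda(S).$$
*For rational data it can be built in time polynomial in the size of $S$ and in $A/\delta$, where $A$ is the largest entry of the vectors $a$.*

*Proof.* Put $\eta=\delta/(mn)$ and take an integer $D>m(mnA/\eta)^p$. For each pair $(d,a)\in S$ introduce $D$ new variables, each with the column $-a$ in $C$. The $n$ old variables get zero columns. Let $X$ consist of $0$ and of the vectors $(d,\mathbf e)$, where $(d,a)\in S$ and $\mathbf e$ selects one of the new variables of this pair.

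The vectors $a$ are non-zero, non-negative and equal or incomparable. So $0$ is the only inefficient solution, and $S_0$ consists of the pairs $((d,\mathbf e),a)$. Adding zero columns to a cover or a fractional cover of $S$ gives one of $S_0$. With (2), this proves the upper bounds.

An optimal cover of $S_0$ has norm at most $\rho(S)\le mnA$, so fewer than $D$ of its entries exceed $\eta$. Each pair therefore has a new column with all entries at most $\eta$. If $U$ is the part of this cover in the old columns, then $U+\eta$ covers $S$, because $d\neq0$. Hence $\rho(S)\le\rho(S_0)+\delta$. $\square$

**Lemma 2.** *For every $\gamma<\gamma^m(p)$ there is a system with a fractional cover of size $\tau\mathbf 1$, $\tau>0$, all of whose covers satisfy $\|U\|_{p1}>\gamma m\tau$.*

*Proof.* Choose $\alpha,\beta$ for which the fraction in (3) exceeds $\gamma$. Let $\sigma$ be its denominator, and choose $b>0$ with $\gamma m\sigma<b<m(\beta+1-\frac1{4\alpha})$. Let the random vector $\xi\in\mathbf R^m_+$ equal $\beta\mathbf 1+\mathbf e_i$ with probability $\alpha/m$ for each $i$, and $\beta\mathbf 1$ with probability $1-\alpha$. Then $\mathsf E\,\xi_i^p=\sigma^p$.

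We claim that for each $y\in\mathbf R^m_+$ with $\sum_iy_i\le b$ there is a random index $\iota$ with $\mathsf E[\xi_i\mid\iota=i]>y_i$ whenever $\Pr(\iota=i)>0$. Write $y_i'=y_i-\beta$. If some $y_i'\le0$, take $\iota\equiv i$. Otherwise let $I=\{i:y_i'<1\}$ and $k=|I|$. If $\sum_{i\in I}\alpha/(my_i')\le1$, the Cauchy–Schwarz inequality gives
$$\sum_{i\in N_m}y_i'\ \ge\ \frac{\alpha k^2}m+m-k\ \ge\ m\Big(1-\frac1{4\alpha}\Big),$$
contrary to the choice of $b$. So that sum exceeds $1$, while $\sum_{i\in I}\alpha/m\le1$. Hence there are numbers $\omega_i$, $i\in I$, with sum $1$ and
$$\alpha/m\le\omega_i<\alpha/(my_i').$$
For $i\in I$ let $\iota=i$ on the event $\xi=\beta\mathbf 1+\mathbf e_i$, and distribute the remaining probability so that $\Pr(\iota=i)=\omega_i$. Then $\mathsf E[\xi_i\mid\iota=i]=\beta+\alpha/(m\omega_i)>y_i$, which proves the claim.

Define $a(y)$ by $a_i(y)=\mathsf E[\xi_i\mid\iota=i]$ if $\Pr(\iota=i)>0$, and $a_i(y)=y_i+1$ otherwise. The open sets $\{u:u_i<a_i(y)\text{ for all }i\}$ cover the compact set of all the vectors $y$. Take a minimal finite subcover. By minimality its vectors $a(y)$ are incomparable; call their set $\mathcal A$.

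Let $S=\{(\mathbf e_j,a):j\in N_n,\ a\in\mathcal A\}$, with $n$ so large that $\tau=n^{1/p}\sigma\ge\beta+1$. Giving every column the distribution of $\xi$ yields a fractional cover of size $\tau\mathbf 1$. In any cover $U$, every column has sum greater than $b$. Therefore
$$\|U\|_{p1}\ge n^{1/p-1}\sum_{i,j}u_{ij}>n^{1/p}b>\gamma m\tau.\qquad\square$$

For the next two lemmas, suppose that maps $h_j=(h_{1j},\dots,h_{mj}):N_K\to\mathbf R^m_+$, $j\in N_n$, and an integer $R$ are given. Elements of $N_R$ are called *labels*. An *array* is a family $F=(f_{jl})_{j\in N_n,\,l\in N_R}$ of functions $N_R\to N_K$. A label $r$ is *exceptional* for $(d,a,F)$ if
$$\sum_{j\in N_n}\sum_{l\in N_R}d_j\,h_{ij}(f_{jl}(r))<Ra_i\quad\text{for all }i\in N_m .$$

**Lemma 3.** *Let $\eta,\varepsilon>0$, and let the image of each $h_j$ have Euclidean diameter at most $H$. Suppose that random variables $k_1,\dots,k_n$, each uniform on $N_K$, and a random index $\iota$ satisfy*
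$$\mathsf E\Big[\sum_jd_jh_{ij}(k_j)\ \Big|\ \iota=i\Big]\ge a_i+\eta\quad\text{whenever }\Pr(\iota=i)>0.\tag{5}$$
*Let each of the sets $\mathcal F_1,\dots,\mathcal F_n$ contain at least an $\varepsilon$-fraction of the functions $N_R\to N_K$. Then some array with $f_{jl}\in\mathcal F_j$ has at most $4n^2H^2/(\varepsilon\eta^2)$ exceptional labels.*

*Proof.* Write $h_j(f)=(h_j(f(r)))_{r\in N_R}\in\mathbf R^{mR}$. Let $\Phi_j$ be the Euclidean distance to the convex hull of $h_j(\mathcal F_j)$. This function is convex and 1-Lipschitz.

We start with the usual proof of the convex Poincaré inequality [12, Chapter 3]. Let $f$ be uniformly random, and let $f^{(r)}$ be obtained by resampling $f(r)$. Put $\Psi(f)=\Phi_j(h_j(f))$. Let $g=(g_r)_{r\in N_R}$ be a subgradient of $\Phi_j$ at $h_j(f)$, so that $\|g\|_2\le1$. Then $\Psi(f)-\Psi(f^{(r)})\le H\|g_r\|_2$, and the Efron–Stein inequality gives
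$$\operatorname{Var}\Psi\le\sum_r\mathsf E\big(\Psi(f)-\Psi(f^{(r)})\big)_+^2\le H^2 .$$
Since $\Psi=0$ with probability at least $\varepsilon$, we have $\varepsilon(\mathsf E\Psi)^2\le\operatorname{Var}\Psi$. Thus $\mathsf E\Psi\le H/\sqrt\varepsilon$.

Now draw $R$ independent copies $(\iota_r,f_1(r),\dots,f_n(r))$ of $(\iota,k_1,\dots,k_n)$. Each $f_j$ is uniformly distributed. Put
$$y_j=\mathsf E[h_j(f_j)\mid\iota_1,\dots,\iota_R].$$
By Jensen's inequality, $\mathsf E\sum_j\Phi_j(y_j)\le nH/\sqrt\varepsilon$. Fix values of $\iota_1,\dots,\iota_R$, of positive probability, for which $\sum_j\Phi_j(y_j)$ obeys this bound.

Every point of the convex hull of $h_j(\mathcal F_j)$ is within distance $H$ of an average of $R$ points of $h_j(\mathcal F_j)$. Indeed, by Maurey's sampling argument, $R$ independent samples drawn according to the convex coefficients give mean square error at most $RH^2/R$. So there are $f_{jl}\in\mathcal F_j$ whose averages $\bar y_j=\frac1R\sum_lh_j(f_{jl})$ satisfy
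$$\sum_j\|\bar y_j-y_j\|_2\le2nH/\sqrt\varepsilon .$$
By (5), the component of $\sum_jd_jy_j$ in block $r$ and row $\iota_r$ is at least $a_{\iota_r}+\eta$. If $r$ is exceptional, the same component of $\sum_jd_j\bar y_j$ is less than $a_{\iota_r}$. Each exceptional label thus contributes at least $\eta^2$ to $\|\sum_jd_j(\bar y_j-y_j)\|_2^2$, which is at most $4n^2H^2/\varepsilon$. $\square$

We use the following form of the PCP and parallel repetition theorems [13, 14]; see [15] for regularity.

**Label Cover.** *For every $\zeta>0$ there is an $R$ for which the following problem is NP-hard. Given a biregular bipartite graph with parts $V,W$ and a map $\pi_e:N_R\to N_R$ on each edge $e=vw$, distinguish between two cases:*

- *(yes) some labelling $\ell:V\cup W\to N_R$ satisfies $\pi_e(\ell(v))=\ell(w)$ on all edges;*
- *(no) no labelling satisfies this on more than a $\zeta$-fraction of the edges.*

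**Lemma 4.** *Let $s=\min\{p,q\}$. Suppose that a system $S$ has a fractional cover of size $t$, and that all covers of $S$ satisfy $\|U\|_{ps}\ge b>0$. Then approximating $\rho^m(p,q)$ within any factor less than $m^{1/q-1/s}\,b/\|t\|_q$ is NP-hard.*

*Proof.* We may assume that the vectors $a$ are rational. To arrange this, lower their positive entries slightly, preserving all order relations between entries. The fractional cover remains valid, and the loss in $b$ is arbitrarily small. Below, $n$ is the number of columns of the fixed system $S$.

*Constants.* Fix $\eta>0$ with $2\eta<1$ and $2\eta mn<b$. Let $A$ be an upper bound on all $t_i$ and all entries of the vectors $a$. Choose an integer $M$ and numbers $L,\varepsilon$ with
$$M\ge\frac{8b^p}{\eta^{p+1}},\qquad\Big(\frac bL\Big)^p\le\frac\eta2,\qquad\varepsilon=\frac{\eta}{4n(L/\eta+1)^m}.$$

Round the probabilities of each $\mu_j$ down to multiples of $1/K$, move the remaining mass to $A\mathbf 1$, and then add $\eta\mathbf 1$ to all values. The result is the distribution of $h_j(k)$ for a uniform $k\in N_K$ and a suitable map $h_j:N_K\to[0,A+1]^m$. Every value has moved up by at least $\eta\mathbf 1$. So (F2) yields (5) for every pair of $S$. By (F1) and Minkowski's inequality, we can fix $K$ so large that
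$$\Big(\sum_j\mathsf E\,h_{ij}(k)^p+\frac{MA^p}K\Big)^{1/p}\le t_i+(n+1)\eta,\qquad i\in N_m.\tag{6}$$

Let $\Delta\ge1$ be an integer not less than the bound in Lemma 3 with $H=(A+1)\sqrt m$. It does not depend on $R$. Take Label Cover with $\zeta<\eta/(2\Delta^2K^\Delta)$, which fixes $R$, and put $D=\lceil2R/\varepsilon\rceil$.

*Construction.* From a Label Cover instance we build a system $S^*$ with two kinds of columns. Here $f$ and $g$ range over all functions $N_R\to N_K$.

- The *main* columns are $(v,j,f,k)$, with $v\in V$, $j\in N_n$, $k\in N_{D|W|}$. Those with given $v$ and $j$ form a *block*.
- The *auxiliary* columns are $(w,g,k)$, with $w\in W$, $k\in N_{MD|V|}$.

Put $G=D|V||W|K^R$. There are $G$ main columns for each $j$, and $MG$ auxiliary columns.

To form a pair of $S^*$, choose $(d,a)\in S$, an array $F$, an edge $e=vw$, and a function $g$ with $g(\pi_e(r))=1$ for all labels $r$ exceptional for $(d,a,F)$. Then choose distinct main columns $(v,j,f_{jl},k_{jl})$, one for each $j$ with $d_j=1$ and each $l\in N_R$. Also choose $R$ distinct auxiliary columns $(w,g,k_l)$. The pair is $(d^*,Ra)$, where $d^*$ is the indicator vector of the chosen columns.

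All such choices are included. The exceptional labels are given by a table of constant size, and each pair uses at most $(n+1)R$ columns. So $S^*$ is a system that can be built in polynomial time.

*The yes case.* Let $\ell$ satisfy all edges. Give the main column $(v,j,f,k)$ the value $h_j(f(\ell(v)))$. Give the auxiliary column $(w,g,k)$ the value $A\mathbf 1$ if $g(\ell(w))=1$, and $0$ otherwise.

Consider a pair of $S^*$. If $\ell(v)$ is not exceptional, the main columns block it. If $\ell(v)$ is exceptional, then $g(\ell(w))=1$ and the auxiliary columns block it. By (6),
$$\rho(S^*)\le G^{1/p}\big(\|t\|_q+m(n+1)\eta\big).\tag{7}$$

*The no case.* Let $U$ be a cover of $S^*$, with columns $u(c)$. We shall prove that
$$\|U\|_{ps}\ge G^{1/p}(1-2\eta)(b-2\eta mn).\tag{8}$$
We may assume $\|U\|_{ps}\le bG^{1/p}$. Since $s\le p$, it follows that
$$\text{for each }y>0,\text{ at most }(b/y)^pG\text{ columns have an entry greater than }y.\tag{9}$$

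Call a main column $c$ *typical* if at least a $2\varepsilon$-fraction of the columns $c'$ of its block satisfy $u(c')\le u(c)+\eta\mathbf 1$. Choose $v\in V$ uniformly, and then choose $c_j$ uniformly in the block $(v,j)$ for each $j$. Let $Y$ be the $m\times n$ matrix with columns $u(c_j)$.

By (9), $Y$ has an entry greater than $L$ with probability at most $\eta/2$. Divide $[0,L]^m$ into at most $(L/\eta+1)^m$ cubes of side at most $\eta$. If an atypical column has its value in one of these cubes, that cube contains the values of less than a $2\varepsilon$-fraction of its block. By the choice of $\varepsilon$, all the columns $c_j$ are therefore typical with probability at least $1-\eta$.

Call $v$ *bad* if, for some typical columns $c_1,\dots,c_n$ of its blocks, the matrix $Y+2\eta$ fails to block some $(d,a)\in S$. We show that less than an $\eta$-fraction of $V$ is bad.

For a bad $v$, fix such columns and such a pair. Let $\mathcal F_j$ consist of the functions $f$ for which at least an $\varepsilon$-fraction of the columns $(v,j,f,k)$ have value at most $u(c_j)+\eta\mathbf 1$. Each $f\in\mathcal F_j$ has at least $R$ such columns. By typicality, $\mathcal F_j$ contains at least an $\varepsilon$-fraction of all functions. Lemma 3 gives an array with $f_{jl}\in\mathcal F_j$ whose exceptional labels lie in a non-empty set $T_v$ with $|T_v|\le\Delta$.

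Call an auxiliary column *heavy* if it has an entry greater than $\eta$. Let $e=vw$ with $v$ bad, and let $g=1$ on $\pi_e(T_v)$. Then fewer than $R$ of the columns $(w,g,k)$ are not heavy. Otherwise, using $R$ of them and the main columns just described, we could form a pair of $S^*$ with
$$U_id^*\le R\sum_jd_j\big(u_i(c_j)+\eta\big)+R\eta\le R\sum_jd_j\big(u_i(c_j)+2\eta\big)<Ra_i$$
for all $i$, and $U$ would not be a cover. Since $MD|V|\ge2R$, at least half of the columns $(w,g,k)$ are heavy.

For $w\in W$, consider the sets $\pi_e(T_v)$ over the edges $e=vw$ with $v$ bad. Call $w$ *rich* if $K^\Delta$ of these sets are pairwise disjoint. In that case a random $g$ equals $1$ on one of them with probability at least
$$1-(1-K^{-\Delta})^{K^\Delta}>\tfrac12 .$$
So at least a quarter of the auxiliary columns of a rich vertex are heavy. By (9), the fraction of rich vertices is at most $4b^p/(M\eta^p)\le\eta/2$.

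If $w$ is not rich, let $T_w$ be the union of a maximal disjoint subfamily of its sets. Then $|T_w|\le\Delta K^\Delta$, and $T_w$ meets each of these sets.

Suppose that at least an $\eta$-fraction of $V$ is bad. By biregularity, at least an $\eta/2$-fraction of the edges join a bad $v$ to a non-rich $w$. Label the ends of these edges independently and uniformly from $T_v$ and $T_w$. Each such edge is satisfied with probability at least $1/(\Delta^2K^\Delta)$. So some labelling satisfies more than a $\zeta$-fraction of all edges, a contradiction.

Consequently $Y+2\eta$ covers $S$ with probability at least $1-2\eta$, and in that event $\|Y\|_{ps}\ge b-2\eta mn$. Each $c_j$ is uniform among the $G$ main columns with index $j$, so $\|U_i\|_p^p\ge G\,\mathsf E\|Y_i\|_p^p$. As $s\le p$, Jensen's inequality gives
$$\|U\|_{ps}^s\ge G^{s/p}\sum_i\big(\mathsf E\|Y_i\|_p^p\big)^{s/p}\ge G^{s/p}\,\mathsf E\|Y\|_{ps}^s\ge G^{s/p}(1-2\eta)(b-2\eta mn)^s .$$
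This proves (8).

*Conclusion.* Since $\|U\|_{pq}\ge m^{1/q-1/s}\|U\|_{ps}$, inequality (8) bounds $\rho(S^*)$ from below in the no case. Apply Lemma 1 to $S^*$ with $\delta=\eta$. By (7) and (8), the ratio between the resulting bounds on the radius in the two cases tends to $m^{1/q-1/s}b/\|t\|_q$ as $\eta\to0$. $\square$

*Proof of Theorem 3.* Theorem 1 gives $\Gamma^m(p,q)\le m^{1/p}$. Statement (a) follows from Theorems 1 and 2 and the definition of $\Gamma^m(p,q)$.

Let $0<\gamma<\gamma^m(p)$, and take the system of Lemma 2 with $t=\tau\mathbf 1$. For every $s\in[1,\infty]$ its covers satisfy
$$\|U\|_{ps}\ge m^{1/s-1}\|U\|_{p1}>\gamma m^{1/s}\tau .$$
With $s=q$ this gives $\rho(S)>\gamma\lambda(S)$, and Lemma 1 yields $\Gamma^m(p,q)\ge\gamma$. With $s=\min\{p,q\}$ and $b=\gamma m^{1/s}\tau$, Lemma 4 gives hardness for all factors less than $\gamma$. Letting $\gamma\to\gamma^m(p)$ proves the lower bound on $\Gamma^m(p,q)$ and statement (b).

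If $p=1$, then (4) gives $\gamma^m(1)=\Gamma^m(1,q)=m$, so (c) follows from (b). Finally, let $q\le p$ and $1\le\gamma<\Gamma^m(p,q)$. Take a problem with $\rho^m(p,q)>\gamma\lambda^m(p,q)$ and a solution $x$ attaining $\lambda^m(p,q)$. By (2), $\rho(S_x)>\gamma\lambda(S_x)$. So $S_x$ has a fractional cover with $\rho(S_x)>\gamma\|t\|_q$. Lemma 4, with $s=q$ and $b=\rho(S_x)$, completes the proof. $\square$

## 5 Corollaries

All problems below are non-trivial, and statements about computation refer to the model of Section 2.

**Corollary 1.** *If $m=1$, or $p=\infty$, or $|P|=1$, then $\lambda^m(p,q)=\rho^m(p,q)=\theta^m(p,q)$.*

For $p=q=\infty$ and for $|P|=1$, the common value is $\varphi^m(p)$, by the known formulas of [1] and [2].

**Corollary 2.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and fix $m,p,q$. The stability radius can be approximated in polynomial time within every fixed factor greater than $1$ if and only if $m=1$ or $p=\infty$.*

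This follows from Corollary 1, Theorem 2, Theorem 3(b) and the last inequality in (4).

**Corollary 3.** *Fix $m\ge2$, $p=1$ and $q$. The stability radius can be approximated in polynomial time within any factor greater than $m$, and approximating it within any factor less than $m$ is NP-hard.*

The algorithm of Theorem 2 is exponential in $m$. Taking $t$ proportional to $\mathbf 1$ gives a dimension-free estimate that needs only one convex program for each inefficient solution, and so is polynomial in $m$ as well.

**Corollary 4.** *Let*
$$\chi^m(p)=\min_{x\in X\setminus P}\ \min\Big\{\|z\|_p:\ z\ge0,\ \ z|x-x'|\ge\min_iC_i(x-x')\ \text{ for all }x'\in P(x)\Big\}.$$
*Then, for all $m\in\mathbf N$ and $p,q\in[1,\infty]$,*
$$m^{-\max\{0,\,1/p-1/q\}}\,\chi^m(p)\le\rho^m(p,q)\le m^{1/q}\chi^m(p).$$

*Proof.* If $z$ is feasible for $x$, then $\mathbf 1z$ covers $S_x$. Conversely, the column maxima of a cover $U$ form a feasible $z$ with
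$$\|z\|_p\le\|U\|_{pp}\le m^{\max\{0,\,1/p-1/q\}}\|U\|_{pq}.$$
It remains to apply (2). $\square$

Two questions remain open for $m\ge2$. For $1<p<\infty$ we have no closed form for $\Gamma^m(p,q)$. For $1<p<q$ we have not determined the exact approximation threshold; unless P = NP, it lies between $\gamma^m(p)\ge\frac34m^{1/p}$ and $\Gamma^m(p,q)\le m^{1/p}$.
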